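\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathtt{R}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\RE}{\mathtt{RE}}
\newcommand{\sRE}{\mathtt{sRE}^{\varepsilon}}
\newcommand{\En}{\mathtt{En}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}

\title{On the Sensitivity of Rank Energy Statistics:\\ Reverse Inequalities, Equivalence, and Window Length}
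\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how small the rank energy and the soft rank energy can be when a change has really occurred. We consider distributions on the unit ball of $\mathbb{R}^d$, $d\ge2$, and regularization $\eps\in[0,1]$, where $\eps=0$ gives the rank energy. We show that the smallest value of the squared statistic is of order $w^2(w+\eps)^d$ when the means differ by $w$, and of order $w^{d+1}(w+\eps)$ when the Wasserstein-1 distance is $w$. With windows of length $n$, the smallest mean shift that is reliably detected is exactly of order $\min\{n^{-1/(d+2)},n^{-1/2}\eps^{-d/2}\}$. The rank energy test thus suffers from a curse of dimensionality even for a change in mean, and regularization removes it. Finally, we show that the soft rank energy is equivalent to the ordinary energy distance, with sharp distortion $\eps^{\pm(d-1/2)}$. No regularity of the transport maps is assumed.
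\end{abstract}

\section{Introduction}

Change point detection (CPD) by sliding windows compares two adjacent blocks of a time series through a goodness-of-fit statistic, and reports a change when the statistic is large. Werenski, Masud, Murphy and Aeron \cite{WMMA} studied this procedure for two statistics built from optimal transport (OT): the rank energy \cite{DS}, and the soft rank energy \cite{MWMA}, whose ranks come from entropic OT with regularization $\eps$. They proved that the rank energy can approach its supremum on distributions that are arbitrarily close in the Wasserstein distance $W_1$, whereas the squared soft rank energy never exceeds $2dW_1/\eps$ \cite[Theorems 4.1 and 4.2]{WMMA}. These results concern false alarms. They suggest a trade-off in which a larger $\eps$ buys stability at the price of sensitivity.

We ask about missed detections. \emph{If a change of size $w$ has occurred, how small can the two statistics be, and how long must the window be to see it?} A linear lower bound in $W_1$ is ruled out in \cite{WMMA} by letting $W_1\to\infty$, which leaves the question untouched for bounded data. Existing power results treat a fixed alternative \cite{DS} or local alternatives in a fixed family \cite{DBS}. We know of no earlier lower bound, for either statistic, that is uniform over distributions. The answer runs against the expected trade-off: until $\eps$ reaches the radius of the data, regularization \emph{increases} the guaranteed sensitivity.

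Our contributions are as follows.
\begin{enumerate}
\item \textbf{Sharp Reverse Inequalities}: Theorem \ref{thm:reverse} finds the smallest value of both statistics given a mean shift or a $W_1$ distance, jointly in $w$ and $\eps$, up to constants depending only on $d$.
\item \textbf{Equivalence to the Energy Distance}: Theorem \ref{thm:equiv} bounds the soft rank energy above and below by multiples of the energy distance of the raw data, with optimal powers of $\eps$.
\item \textbf{Necessary and Sufficient Window Length}: Theorem \ref{thm:window} shows that a window of order $w^{-2}(w+\eps)^{-d}$ is necessary and sufficient to detect every mean shift of size $w$. It concerns the plug-in statistic with random reference points, without sample splitting.
\item \textbf{Application to CPD}: Corollary \ref{cor:cpd} controls false alarms and missed changes together, using an explicit threshold that does not depend on the distributions or on $\eps$.
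\end{enumerate}

\section{Overview of the Detection Problem}\label{sec:overview}

Let $X_1,\dots,X_T$ be independent observations whose distribution is constant between unknown change points $\tau_1<\tau_2<\cdots$. For a window length $n$ and $n\le t\le T-n$, let $z_t$ be the squared statistic comparing $X_{t-n+1},\dots,X_t$ with $X_{t+1},\dots,X_{t+n}$. Algorithm 1 of \cite{WMMA} looks for peaks of $(z_t)$ above a threshold $\eta$. At a change point the two windows are samples from two distributions $P_X$ and $P_Y$. We measure the size of the change by $W_1(P_X,P_Y)$ or by the mean shift
\[
D(P_X,P_Y)\triangleq\Big\|\int x\,d(P_X-P_Y)\Big\|\le W_1(P_X,P_Y).
\]
The mean shift is a useful benchmark, since comparing sample means detects it with $n$ of order $D^{-2}$ in every dimension.

Throughout, $d\ge2$ and the data lie in the closed unit ball $B(0,1)$. Multiplying the data and $\eps$ by the same factor changes no rank, so for a ball of radius $r$ one replaces $(w,\eps)$ by $(w/r,\eps/r)$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise. Section \ref{sec:related} in the appendix discusses earlier work and the origin of the tools we use.

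\section{Background}

\subsection{Energy Distance and Rank Energy}
For a compactly supported signed measure $\sigma$ of total mass zero, put
\begin{equation}\label{eq:fourier}
\norm{\sigma}_E^2\triangleq-\iint\norm{u-v}\,d\sigma(u)\,d\sigma(v)=c_d\int|\hat\sigma(\xi)|^2\norm{\xi}^{-d-1}d\xi ;
\end{equation}
see \cite{SR} for the identity. The \emph{energy distance} is $\En(P_X,P_Y)=\norm{P_X-P_Y}_E$. Since the windows have equal length, the pooled distribution is $P=(P_X+P_Y)/2$. Let $Q=\Unif([0,1]^d)$.

\begin{definition}[\cite{DS}]
For absolutely continuous $P_X,P_Y$, let $\R$ be the quadratic OT map from $P$ to $Q$. The \emph{rank energy} is $\RE(P_X,P_Y)=\norm{\R\#P_X-\R\#P_Y}_E$.
\end{definition}

\subsection{Entropic Maps and Soft Rank Energy}
Let $\eps>0$ and let $U$ be a probability measure on $[0,1]^d$. The entropic plan minimizes $\int\frac12\norm{x-y}^2d\pi+\eps\KL(\pi\,\|\,P\otimes U)$ over couplings of $P$ and $U$. It is the unique coupling with a density of the form $e^{(x\cdot y-\phi(x)-\psi(y))/\eps}$ with respect to $P\otimes U$ \cite{DG}. The potentials extend to $\mathbb{R}^d$ by
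\[
\phi(x)=\eps\log\int e^{(x\cdot y-\psi(y))/\eps}dU(y),\qquad
\psi(y)=\eps\log\int e^{(x\cdot y-\phi(x))/\eps}dP(x).
\]
Both are smooth and convex. If $(X,Z)\sim\pi$ then $\nabla\psi(Z)=\E[X\mid Z]$, and $\psi$ is $1$-Lipschitz. For $x\in\mathbb{R}^d$ let $\pi^x$ have density $e^{(x\cdot y-\phi(x)-\psi(y))/\eps}$ with respect to $U$. The \emph{entropic map} $\R(x)=\nabla\phi(x)$ is the mean of $\pi^x$, and $\nabla\R(x)=\mathrm{Cov}(\pi^x)/\eps$ \cite{CP}.

\begin{definition}[\cite{MWMA}]
With $\R$ the entropic map from $P$ to $Q$, the \emph{soft rank energy} is $\sRE(P_X,P_Y)=\norm{\R\#P_X-\R\#P_Y}_E$. We also write $\mathtt{sRE}^0=\RE$.
\end{definition}

A \emph{pair} always means two probability measures on $B(0,1)$, required to be absolutely continuous when $\eps=0$.

\subsection{The Sample Statistics}
Draw $n$ points from $P_X$, $n$ from $P_Y$, and $2n$ reference points from $Q$, all independently. Call the empirical measures $P_X^n,P_Y^n,Q^{2n}$. As in \cite{WMMA}, let $\hat\R$ be the entropic map from $(P_X^n+P_Y^n)/2$ to $Q^{2n}$, or the optimal assignment if $\eps=0$, and put
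\[
\sRE_{n}=\norm{\hat\R\#P_X^n-\hat\R\#P_Y^n}_E .
\]
The \emph{level-$\alpha$ test} rejects when $\sRE_n$ exceeds the $(1-\alpha)$-quantile of its values over all splits of the $2n$ ranks into two groups of size $n$. For $\eps=0$ this quantile depends only on the reference points, and we recover the distribution-free test of \cite{DS}.

\section{Guaranteed Sensitivity of Rank and Soft Rank Energy}\label{sec:main}

\subsection{Reverse Inequalities}

\begin{theorem}\label{thm:reverse}
For all $\eps\in[0,1]$ and $w\in(0,1]$, with infima taken over pairs,
\begin{align*}
\inf\big\{\sRE(P_X,P_Y)^2:\ D(P_X,P_Y)\ge w\big\}&\asymp w^2(w+\eps)^d,\\
\inf\big\{\sRE(P_X,P_Y)^2:\ W_1(P_X,P_Y)\ge w\big\}&\asymp w^{d+1}(w+\eps).
\end{align*}
\end{theorem}

Sections \ref{sec:lower} and \ref{sec:sharp} contain the proof. At $\eps=0$ the theorem gives $W_1\lesssim\RE^{2/(d+2)}$, and the exponent cannot be improved even if $W_1$ is replaced by $D$. For $\eps\in(0,1]$ it combines with \cite[Theorem 4.2]{WMMA} to give
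\[
c\,(W_1+\eps)\,W_1^{d+1}\le\sRE(P_X,P_Y)^2\le\frac{2d}{\eps}W_1 .
\]
Both sides tighten as $\eps$ grows.

The proof recovers an observation approximately from its rank through a smooth function. The difficulty is that soft ranks are not uniformly distributed, and could in principle concentrate where the inverse of $\R$ is steep. Lemma \ref{lem:key} rules this out by shifting the conditional laws $\pi^x$ and applying the data processing inequality. That argument also works for a discrete reference measure.

\subsection{Equivalence of \texorpdfstring{$\sRE$}{sRE} and \texorpdfstring{$\En$}{En}}

The two sides of the last display involve different powers of $W_1$. The energy distance, in contrast, describes the soft rank energy up to constants.

\begin{theorem}\label{thm:equiv}
For every $\eps\in(0,1]$ and every pair,
\[
c\,\eps^{d-1/2}\,\En(P_X,P_Y)\le\sRE(P_X,P_Y)\le C\,\eps^{-(d-1/2)}\,\En(P_X,P_Y).
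\]
For each such $\eps$, both bounds are attained up to constants by pairs with $P_X\ne P_Y$. For $\eps\ge1$, every pair satisfies $\sRE(P_X,P_Y)\asymp\eps^{-1/2}\En(P_X,P_Y)$.
\end{theorem}

See Section \ref{sec:equiv} for the proof. Although the rank map changes with the pair, $\sRE$ therefore satisfies the triangle inequality up to a factor depending only on $d$ and $\eps$. The last assertion shows where the gain in Theorem \ref{thm:reverse} ends: beyond the radius of the data, every signal shrinks as $\eps$ grows. This is consistent with the missed changes under heavy regularization reported in \cite{WMMA}.

\subsection{Statistical Properties}

\begin{theorem}\label{thm:window}
Let $\eps\in[0,1]$, $w\in(0,1]$ and $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $nw^2(w+\eps)^d\ge C\log\frac{e}{\alpha\beta}$, the level-$\alpha$ test has power at least $1-\beta$ against every pair with $D\ge w$. If $nw^{d+1}(w+\eps)\ge C\log\frac{e}{\alpha\beta}$, the same holds against every pair with $W_1\ge w$.
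\item[(b)] There is $c(d,\alpha,\beta)>0$ such that, if $nw^2(w+\eps)^d\le c(d,\alpha,\beta)$, the test has power at most $\alpha+\beta$ against some pair with $D=w$.
\end{enumerate}
\end{theorem}

We prove this in Section \ref{sec:window}. For fixed error probabilities and large $n$, the smallest mean shift that is reliably detected is therefore of order
\[
\min\big\{n^{-1/(d+2)},\ n^{-1/2}\eps^{-d/2}\big\}.
\]
Regularization below $n^{-1/(d+2)}$ does not change the worst-case rate. Above that level the rate improves, and it is parametric for fixed $\eps>0$.

\begin{remark}
Rank kernel tests have nontrivial power at distance $n^{-1/2}$ along fixed smooth families \cite{DBS}. Part (b) shows that for the rank energy this is not uniform over distributions. Since $W_1\ge D$, part (b) also shows that the condition for $W_1$ in (a) is necessary when $\eps\lesssim w$. For $\eps\gg w$ we prove sharpness in $W_1$ only at the population level.
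\end{remark}

\begin{corollary}\label{cor:cpd}
In the setting of Section \ref{sec:overview}, let $\eps\in[0,1]$ and $w\in(0,1]$. Suppose that every segment has length at least $n$ and that consecutive distributions form pairs with $D\ge w$. Put $\eta=4\sqrt d\,(1+2\log(2T/\alpha))/n$. If $nw^2(w+\eps)^d\ge C\log(2T/\alpha)$, then with probability at least $1-\alpha$ we have $z_{\tau_j}>\eta$ for all $j$, and $z_t\le\eta$ for all $t$ at distance at least $n$ from every change point.
\end{corollary}

\section{A Change That Is Hard to Detect}\label{sec:example}

The extremal pairs for the mean shift have one dominant state and $d+1$ rare states. Only the frequencies of the rare states change. Put
\[
x_j=\tfrac12(j/d)^d,\quad p_j=h\quad(0\le j\le d),\qquad x_{d+1}=\tfrac34,\quad p_{d+1}=1-(d+1)h .
\]
The pooled distribution is $P=\sum_jp_jM_j$, where
\[
M_j=\begin{cases}\delta_{x_j}\otimes\Unif([-a\eps,a\eps]^{d-1}),&\eps>0,\\
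\Unif([x_j,x_j+\delta]\times[0,\delta]^{d-1}),&\eps=0.\end{cases}
\]
Here $a\le1/(2\sqrt d)$ is a constant fixed in Section \ref{sec:sampleexample}. The number $\delta>0$ is less than half the smallest gap $\gamma$ between the $x_j$, and small enough that all supports lie in $B(0,1)$. Let $\nu_j=\R\#M_j$ and let $t_j$ be the mean of its first coordinate. Define
\[
c_j=\prod_{0\le i\le d,\ i\ne j}\frac{h}{t_j-t_i}\quad(0\le j\le d),\qquad c_{d+1}=0,\qquad\kappa=\frac{w}{2\sum_jc_jx_j},
\]
and set $P_X=\sum_j(p_j+\kappa c_j)M_j$ and $P_Y=\sum_j(p_j-\kappa c_j)M_j$. For instance, $d=2$, $\eps=0$ and $h=8w$ give rare states at $0,\frac18,\frac12$ whose frequencies change from $(10w,4w,10w)$ to $(6w,12w,6w)$.

\begin{proposition}\label{prop:example}
There is $L=L(d)\ge1$ such that the following hold when $L(w+\eps)\le h\le1/(2d+2)$.
\begin{enumerate}
\item[(a)] The pair is well defined, $D=w$, $|c_j|\lesssim1$, $\kappa\asymp w$, $|\kappa c_j|\le h/2$, and $\norm{\sum_jc_j\nu_j}_E\lesssim h^{d/2}$.
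\item[(b)] Let $\hat\nu_j$ be the empirical law of the sample ranks of the observations in state $j$. Along any sequence of parameters with $n\to\infty$, $h\ge n^{-1/(d+2)}$ and $\delta\le n^{-4}$,
\[
\max_j\norm{\hat\nu_j-\nu_j}_E=O_{\Prob}\big(\log n/\sqrt{nh}\big).
\]
\end{enumerate}
\end{proposition}

The proof is in Section \ref{sec:exampleproof}. The rare states are at distances of order one from each other, but their ranks fall in parallel layers at spacing $h$. The $c_j$ are divided difference weights across those layers, and the energy distance barely registers such a pattern.

\section{Conclusion and Future Work}
We have determined the worst-case sensitivity of the rank energy and the soft rank energy for bounded data in fixed dimension. The rank energy, which can react fully to a negligible change, may also need a window of order $w^{-(d+2)}$ to notice a mean shift of size $w$. Taking $\eps$ comparable to the radius of the data reduces this to $w^{-2}$.

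We have not tracked how the constants depend on $d$, and they may be large. It would be useful to find that dependence, to replace bounded support by a moment condition, and to decide whether every test based on unregularized OT ranks suffers a comparable loss.

\appendix

\section{Approaches to Power and Comparison Bounds}\label{sec:related}

Consistency of the rank energy test is proved in \cite{DS}, and Pitman efficiencies of OT rank tests are studied in \cite{DBS}. A loss of power for the rank energy is described in \cite{GSBG} in a different regime, where $n$ is fixed and $d\to\infty$. For the soft rank energy, \cite{MWMA,WMMA} bound the difference between the sample and population statistics, in \cite{WMMA} with a constant exponential in $1/\eps$. Such bounds do not say how large the population statistic is. We do not use them, because our inequalities apply directly to empirical measures.

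Without ranks, comparisons between kernel distances and $W_1$ are well developed \cite{VG,HWAH,CFFM}. In particular $W_1\lesssim\En^{2/(d+1)}$ on a ball \cite{HWAH}. The method of mollifying a Lipschitz test function is standard there, and appears for sliced distances in \cite{Bon}. The weakness of the energy distance against oscillating perturbations is exploited in \cite{GJPS}. Lemma \ref{lem:convex} is a variant of the estimates for convex functions in \cite[Section 2]{CDM}. Covariance inequalities were used to bound Hessians of entropic potentials in \cite{CP}. Our control of higher derivatives by log-concave moment comparison follows the self-concordance argument of \cite{BE}.

\section{Proofs from Section \ref{sec:main}}

Put $s=(d+1)/2$, so that $1\le s\le d$, and let $H^s$ be the usual $L^2$ Sobolev space. By Lemma \ref{lem:sobolev}, $\norm{\cdot}_E\asymp\norm{\cdot}_{H^{-s}}$ on the measures of mass zero considered below. For a convex function $\Psi$ write
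\[
\omega_\Psi(u,h)=\operatorname{diam}\partial\Psi(B(u,h)).
\]

\subsection{Proof of Theorem \ref{thm:reverse}: Lower Bounds}\label{sec:lower}

We work with a general reference measure, so that the results also apply to $Q^{2n}$.

\begin{definition}
Let $1/h\ge4$ be an integer, and partition $[0,1]^d$ into cubical cells of side $h$. A probability measure $U$ is \emph{$h$-regular} if $|h^{-d}U(J)-1|\le\sqrt h$ for every cell $J$.
\end{definition}

Let $P_X,P_Y$ be arbitrary probability measures on $B(0,1)$. Let $\R$ be the entropic map from $P$ to $U$ if $\eps>0$, and an optimal map (assumed to exist) if $\eps=0$. Put $S=\norm{\R\#(P_X-P_Y)}_E$. For $\eps>0$ define
\[
\Psi(u)=\max_{\norm x\le3}\{x\cdot u-\phi(x)\}.
\]
For $\eps=0$, cyclical monotonicity gives a convex $1$-Lipschitz $\psi$ with $x\in\partial\psi(\R(x))$ for $P$-a.e.\ $x$, and we set $\Psi=\psi$. In both cases $\Psi$ is convex and $3$-Lipschitz, and $x\in\partial\Psi(\R(x))$ for $P$-a.e.\ $x$.

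\begin{lemma}\label{lem:key}
If $U$ is $h$-regular, then $\int\omega_\Psi(\R(x),h)\,dP(x)\lesssim h+\eps$.
\end{lemma}
\begin{proof}
Each cell has mass at most $\frac32h^d$, so Lemma \ref{lem:convex}(b) gives, for $A\ge1$,
\begin{equation}\label{eq:hardosc}
\int\omega_\psi(y,Ah)\,dU(y)\le\frac32\int_{[0,1]^d}\omega_\psi\big(u,(A+\sqrt d)h\big)\,du\lesssim Ah .
\end{equation}
This settles the case $\eps=0$, where $\R\#P=U$.

Let $\eps>0$. For a probability measure $\nu\ll U$ with mean $m$, the Gibbs variational principle gives $\phi(x)\ge x\cdot m-\int\psi\,d\nu-\eps\KL(\nu\|U)$ for all $x$, with equality if $\nu=\pi^x$. Hence
\begin{equation}\label{eq:gibbs}
\Psi(m)\le\int\psi\,d\nu+\eps\KL(\nu\|U),\qquad\text{with equality if }\nu=\pi^x,\ \norm x\le1 .
\end{equation}

Fix $e\in\{\pm e_1,\dots,\pm e_d\}$ and define a Markov kernel $K$ as follows. From a point in cell $J$, go to the cell $J+4dhe$ if it is in the cube, and otherwise stay in $J$. Then draw a point from $U$ conditioned on the resulting cell. Let $\mathcal L$ be the union of the cells contained in the boundary layer of width $4dh$, so $U(\mathcal L)\lesssim h$. The density $d(UK)/dU$ is at most $4$, and is $1+O(\sqrt h)$ outside $\mathcal L$. Therefore $\KL(UK\|U)\le\chi^2(UK\|U)\lesssim h$. Since $\int\pi^xdP=U$, the chain rule and data processing give
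\begin{equation}\label{eq:dpi}
\int\KL(\pi^xK\|U)\,dP=\int\KL(\pi^xK\|UK)\,dP+\KL(UK\|U)\le\int\KL(\pi^x\|U)\,dP+Ch .
\end{equation}

Let $(X,Z)\sim\pi$, draw $Z'$ from $K(Z,\cdot)$, and put
\[
v_e(x)=\E[Z'-Z\mid X=x],\qquad\Gamma_e(x)=\Psi(\R(x)+v_e(x))-\Psi(\R(x))-x\cdot v_e(x)\ge0 .
\]
Given $Z$, the variables $X$ and $Z'$ are independent, so $\E[X\cdot v_e(X)]=\E[\nabla\psi(Z)\cdot(Z'-Z)]$. Applying \eqref{eq:gibbs} to $\pi^xK$ and $\pi^x$, and then \eqref{eq:dpi}, we get
\[
\int\Gamma_e\,dP\le\E\big[\psi(Z')-\psi(Z)-\nabla\psi(Z)\cdot(Z'-Z)\big]+C\eps h\lesssim h^2+\eps h .
\]
In the last step, $\norm{Z'-Z}\le5dh$ bounds the bracket by $5dh\,\omega_\psi(Z,5dh)$, and \eqref{eq:hardosc} applies.

Call $x$ good if $\pi^x(\mathcal L)\le1/(4d)$. By Markov's inequality the other points have $P$-mass $O(h)$, and $\omega_\Psi\le6$ everywhere. For good $x$ we have $\norm{v_e(x)-4dhe}\le(\sqrt d+1)h$. Hence $\max_e\theta\cdot v_e(x)\ge(3\sqrt d-1)h\ge2h$ for every unit vector $\theta$, so the convex hull of the $v_e(x)$ contains $B(0,2h)$. Lemma \ref{lem:convex}(a) gives $h\,\omega_\Psi(\R(x),h)\le2\sum_e\Gamma_e(x)$, and integration finishes the proof.
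\end{proof}

The next lemma handles scales below $\eps$.

\begin{lemma}\label{lem:smooth}
There is $c_0\in(0,1/4]$ such that the following hold if $0<\eps\le1$ and $U$ is $h_\eps$-regular, where $h_\eps=\lceil1/(c_0\eps)\rceil^{-1}$.
\begin{enumerate}
\item[(a)] $\R$ is a diffeomorphism of $\{\norm x<3\}$ onto an open set $\Omega\subset[0,1]^d$, with inverse $\G=\nabla\Psi$. For $\T\in\{\R,\G\}$, the eigenvalues of $\nabla\T$ lie in $[c\eps,C/\eps]$, and pointwise $\norm{\nabla^k\T}\lesssim\eps^{1-k}\norm{\nabla\T}$ for $1\le k\le d$.
\item[(b)] $\nabla\Psi$ is $(C/\eps)$-Lipschitz on $\mathbb{R}^d$, and $\int\omega_\Psi(\R(x),h)\,dP(x)\lesssim h$ for all $0<h\le h_\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $\norm x\le3$. The function $\ell(y)=(x\cdot y-\psi(y))/\eps$ is concave and $(4/\eps)$-Lipschitz. Let $Z\sim\pi^x$, and let $\bar Z$ have Lebesgue density proportional to $e^\ell$ on the cube. For a unit vector $\theta$, let $b$ and $\bar b$ be the standard deviations of $\theta\cdot Z$ and $\theta\cdot\bar Z$.

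Partition the cube into cubes of side $\lceil1/\eps\rceil^{-1}$. On each of them the density of $\bar Z$ varies by a bounded factor, so conditioning on the partition gives $\bar b\gtrsim\eps$. Similarly, regularity gives $\Prob(Z\in J)\asymp\Prob(\bar Z\in J)$ for each cell $J$ of side $h_\eps$, with constants independent of $c_0$. Let primes denote independent copies. Rounding to cell centers gives, for $k\ge1$,
\[
\norm{\theta\cdot(Z-Z')}_{L^k}\lesssim\norm{\theta\cdot(\bar Z-\bar Z')}_{L^k}+h_\eps ,
\]
and the same with $Z$ and $\bar Z$ exchanged. For $c_0$ small, the case $k=2$ yields $b\asymp\bar b$. A centered log-concave real random variable has $L^k$ norm at most $Ck$ times its $L^2$ norm \cite{Bor}. Consequently
\begin{equation}\label{eq:moments}
b\gtrsim\eps,\qquad\norm{\theta\cdot(Z-\E Z)}_{L^k}\lesssim b\quad(k\le d+1).
\end{equation}
Thus $\Sigma=\mathrm{Cov}(Z)$ satisfies $c\eps^2I\preceq\Sigma\preceq dI$. This gives the eigenvalue bounds, and shows that $\phi$ is $c\eps$-strongly convex on $B(0,3)$. The first assertion follows.

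Let $\Lambda$ be the log-Laplace transform of $\Sigma^{-1/2}(Z-\E Z)$. Then $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=I$. The derivatives of $\Lambda$ at $0$ up to order $d+1$ are cumulants, so they are bounded by \eqref{eq:moments}. The local inverse $H$ of $\nabla\Lambda$ therefore has bounded derivatives at $0$ up to order $d$. For small $v$,
\[
\R(x+v)=\R(x)+\Sigma^{1/2}\nabla\Lambda(\Sigma^{1/2}v/\eps),\qquad
\G(\R(x)+v)=x+\eps\Sigma^{-1/2}H(\Sigma^{-1/2}v).
\]
Hence $\norm{\nabla^k\R}\lesssim\eps^{-k}\norm\Sigma^{(k+1)/2}$ and $\norm{\nabla^k\G}\lesssim\eps\norm{\Sigma^{-1}}^{(k+1)/2}$. Since $\nabla\R=\Sigma/\eps$ and $\nabla\G=\eps\Sigma^{-1}$, the bounds on $\Sigma$ prove (a). None of these constants worsens when $c_0$ is decreased.

(b) The Lipschitz bound is dual to the strong convexity of $\phi$. If $\norm{\nabla\Psi(u)}<3$, the maximizer defining $\Psi(u)$ is interior, so $u\in\Omega$. Hence $B(\R(x),c_1\eps)\subset\Omega$ for $\norm x\le1$ and $c_1$ small. Put $A=\nabla\G(\R(x))$. By (a) with $k=2$ and Gronwall's inequality, $\norm{\nabla\G-A}\le\norm A/2$ on this ball after decreasing $c_1$. Thus
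\[
h\norm A\le\omega_\Psi(\R(x),h)\le3h\norm A\qquad(0<h\le c_1\eps).
\]
Take $c_0\le c_1$. Then $\omega_\Psi(\R(x),h)\le3(h/h_\eps)\,\omega_\Psi(\R(x),h_\eps)$ for $h\le h_\eps$, and Lemma \ref{lem:key} at scale $h_\eps\asymp\eps$ completes the proof.
\end{proof}

Under the hypotheses of Lemma \ref{lem:smooth}, Fa\`a di Bruno's formula and $\norm{\nabla\T}\lesssim1/\eps$ give, for smooth $V$ and $1\le k\le d$,
\begin{equation}\label{eq:faa}
\norm{\nabla^k(V\circ\T)}\lesssim\eps^{1-k}\norm{\nabla\T}\sum_{j=1}^k\norm{\nabla^jV}\circ\T .
\end{equation}
Fix a smooth function $\chi$ supported in $B(0,2)$ and equal to $1$ on $B(0,1)$.

\begin{proposition}\label{prop:det}
For each $w\in(0,1]$ and $\eps\in[0,1]$ there is $h_*\asymp w+\eps$, with $1/h_*\ge4$ an integer, such that for every $h_*$-regular $U$ and all $P_X,P_Y$,
\[
D\ge w\ \Longrightarrow\ S^2\gtrsim w^2(w+\eps)^d,\qquad W_1\ge w\ \Longrightarrow\ S^2\gtrsim w^{d+1}(w+\eps).
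\]
\end{proposition}
\begin{proof}
Let $g$ be $1$-Lipschitz with $g(0)=0$, and let $0<h\le1$. Let $F$ be the convolution of $g\circ\nabla\Psi$ with a standard mollifier supported in $B(0,h)$. Then $|F|\le3$, and for $1\le k\le d$,
\[
|F(\R(x))-g(x)|\le\omega_\Psi(\R(x),h)\quad P\text{-a.e.},\qquad\norm{\nabla^kF(u)}\lesssim h^{-k}\omega_\Psi(u,h).
\]
Let $V$ be $F$ times a fixed smooth cutoff equal to $1$ on the cube. Suppose that $m\ge h$ and $\sup_u\omega_\Psi(u,h)\lesssim m$. Lemma \ref{lem:convex}(b) gives $\norm V_{H^k}^2\lesssim mh^{1-2k}$ for $1\le k\le d$. By interpolation, $\norm V_{H^s}^2\lesssim mh^{-d}$. Replacing $g$ by $V\circ\R$ in Kantorovich duality yields
\begin{equation}\label{eq:master}
W_1\lesssim\int\omega_\Psi(\R(x),h)\,dP(x)+m^{1/2}h^{-d/2}S .
\end{equation}

With $m=1$, Lemma \ref{lem:key} gives $W_1\le C_1(h+\eps+h^{-d/2}S)$ for $h$-regular $U$, where $C_1\ge1$. If $\eps\le w/(4C_1)$, take $h=h_*=\lceil4C_1/w\rceil^{-1}$. Then $W_1\ge w$ implies $S^2\gtrsim w^{d+2}$. This proves both claims in this case, as $D\le W_1$.

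If $\eps>w/(4C_1)$, take $h_*=h_\eps$. By Lemma \ref{lem:smooth}(b) we may use $m=h/\eps$ in \eqref{eq:master}, so
\[
W_1\lesssim h+\eps^{-1/2}h^{(1-d)/2}S\qquad(0<h\le h_\eps).
\]
The choice $h=cw$ with $c$ small proves the second claim. For the first, let $\theta$ be a unit vector and put $V=\chi(\G)\,\theta\cdot\G$ on $\Omega$, extended by zero. Then $V$ is smooth and $V(\R(x))=\theta\cdot x$ on $B(0,1)$. Moreover
\[
\int_\Omega\norm{\nabla\G}^2\lesssim\eps^{-1}\int_{[0,1]^d}\Delta\Psi\lesssim\eps^{-1},
\]
because $\Psi$ is convex and $3$-Lipschitz. By \eqref{eq:faa}, $\norm V_{H^k}^2\lesssim\eps^{1-2k}$ for $1\le k\le d$. Hence $\norm V_{H^s}^2\lesssim\eps^{-d}$, and $D\lesssim\eps^{-d/2}S$.
\end{proof}

Taking $U=Q$ proves the lower bounds in Theorem \ref{thm:reverse}.

\subsection{Proof of Theorem \ref{thm:reverse}: Upper Bounds}\label{sec:sharp}

The entropic plan between product measures is the product of the one-dimensional plans, since that product has the required form. We use two one-dimensional factors, for $0<\eps\le1$.
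\begin{itemize}
\item Let $P^{\rm fast}=\Unif[-a\eps,a\eps]$. Its potential $\psi$ is $a\eps$-Lipschitz, so $\pi^x$ has density $\asymp1$ on $[0,1]$ for $|x|\le a\eps$. Thus $\R'\asymp1/\eps$ there, and $\R\#P^{\rm fast}$ has a bounded density. By scaling, this law does not depend on $\eps$. Denote its $(d-1)$-fold product by $\nu$.
\item Let $m=\delta_0+\mathrm{Leb}|_{[-a,-a/2]}$ and $N(y)=\int e^{xy/\eps}dm(x)$, so $1\le N\le2$ on $[0,1]$. The measure $N(y)^{-1}e^{xy/\eps}dm(x)\,dy$ is the entropic plan between its first marginal, which we call $P^{\rm slow}$, and $\Unif[0,1]$. On $[-a,-a/2]$ the density of $P^{\rm slow}$ is $\asymp\eps$ and $\mathrm{Var}(\pi^x)\asymp\eps^2$, so $\R'\asymp\eps$. The image $I$ of this interval has length $\asymp\eps$, and $\R\#P^{\rm slow}$ has density $\asymp1$ on $I$.
\end{itemize}

\begin{proof}[\textbf{Proof of the upper bounds}]
Consider the mean shift first. If $h=L(w+\eps)\le1/(2d+2)$, Proposition \ref{prop:example}(a) gives a pair with $D=w$ and $(\sRE)^2=4\kappa^2\norm{\sum_jc_j\nu_j}_E^2\lesssim w^2h^d$. Otherwise $w+\eps\gtrsim1$. With $\mu_\pm$ uniform on $B(\pm e_1/2,1/2)$, the pair
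\begin{equation}\label{eq:twoballs}
P_X=\tfrac{1+w}2\mu_++\tfrac{1-w}2\mu_-,\qquad P_Y=\tfrac{1-w}2\mu_++\tfrac{1+w}2\mu_-
\end{equation}
has $D=w$ and $(\sRE)^2\le2\sqrt d\,w^2$. Since $W_1\ge D$, these pairs also prove the bound for $W_1$ when $w\ge c\eps$, for any fixed $c>0$.

Now let $w<c\eps$ with $c$ small, and let $0<l\le|I|$. Fix a nonzero $b\in C_c^\infty(0,1)$. Let $F$ be a sum of $\lfloor|I|/l\rfloor$ translates of $b(\cdot/l)$ with disjoint supports in $I$, and put $f=l^dF^{(d)}$. After multiplying $b$ by a small constant, $|f|$ is below the density of $\R\#P^{\rm slow}$. Let $\sigma=\R^{-1}\#(f\,dt)$ and take
\[
P_X,P_Y=(P^{\rm slow}\pm\sigma)\otimes(P^{\rm fast})^{\otimes(d-1)} .
\]
We have $\norm f_{L^2}^2\lesssim\eps$ and $\norm f_{H^{-d}}^2\lesssim l^{2d}\eps$, so $\norm f^2_{H^{-s}}\lesssim\eps l^{d+1}$. By Lemma \ref{lem:sobolev}, $(\sRE)^2=4\norm{f\otimes\nu}_E^2\lesssim\eps l^{d+1}$. Comparing the distribution functions of the first coordinates gives
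\[
W_1\ge2\int_{-a}^{-a/2}|l^dF^{(d-1)}(\R(x))|\,dx\asymp\eps^{-1}\int_I|l^dF^{(d-1)}|\asymp l .
\]
Choose $l=Cw$ with $C$ large enough that $W_1\ge w$, and then $c$ small enough that $l\le|I|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv}}\label{sec:equiv}

\begin{proof}
Let $0<\eps\le1$ and $U=Q$. Consider the linear operators
\[
A_1V=\chi\cdot(V\circ\R),\qquad A_2V=(\chi V)\circ\G\quad(\text{extended by zero outside }\Omega).
\]
By Lemma \ref{lem:smooth}(a), both $1/\det\nabla\T$ and $\norm{\nabla\T}^2/\det\nabla\T$ are $O(\eps^{-d})$. Squaring \eqref{eq:faa} and changing variables gives
\[
\norm{A_iV}_{H^k}^2\lesssim\eps^{2-2k-d}\norm V_{H^k}^2\qquad(1\le k\le d).
\]
Operator interpolation between $H^1$ and $H^d$ shows that both operators have norm $O(\eps^{1/2-d})$ on $H^s$. For $\sigma=P_X-P_Y$,
\[
\int V\,d(\R\#\sigma)=\int A_1V\,d\sigma,\qquad\int V\,d\sigma=\int A_2V\,d(\R\#\sigma).
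\]
The two inequalities follow by duality.

For $\eps\ge1$ and $\norm x\le3$, $\pi^x$ has density $\asymp1$ on the cube. The map $\T=\eps(\R-\R(0))$ has Jacobian $\mathrm{Cov}(\pi^x)\asymp I$, and its $k$th derivative is $\eps^{1-k}$ times a cumulant tensor. So $\T$ and its inverse have bounded derivatives up to order $d$. The same argument gives $\norm{\T\#\sigma}_E\asymp\norm\sigma_E$, and $\norm{\T\#\sigma}_E=\eps^{1/2}\sRE$.

It remains to prove sharpness. Let $P$ be a product of slow and fast factors, and let $x_*$ be a point near which $P$ has a density bounded below. Put $A=\nabla\R(x_*)$, a diagonal matrix. Let $\sigma$ have density $\partial_1[\chi(v)\cos(Nv_1)]$, and let $\sigma_r$ be its image under $v\mapsto x_*+rv$. For small $r$, adding and subtracting a small multiple of $\sigma_r$ from $P$ gives a pair with pooled distribution $P$. As $r\to0$, dominated convergence and \eqref{eq:fourier} give
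\[
\frac{(\sRE)^2}{\En^2}\longrightarrow\frac{\norm{A\#\sigma}_E^2}{\norm\sigma_E^2}
=\frac{\int|\hat\sigma(\xi)|^2\norm{A^{-1}\xi}^{-d-1}d\xi}{\det A\int|\hat\sigma(\xi)|^2\norm\xi^{-d-1}d\xi}.
\]
As $N\to\infty$, both integrals concentrate near $\pm Ne_1$, since $\hat\chi$ decays rapidly. The ratio therefore tends to $A_{11}^{d+1}/\det A$. This is $\asymp\eps^{2d-1}$ if the first factor is slow and the others fast, and $\asymp\eps^{1-2d}$ if the first is fast and the others slow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:window} and Corollary \ref{cor:cpd}}\label{sec:window}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:window}(a) and Corollary \ref{cor:cpd}}]
Let $\vartheta=w^2(w+\eps)^d$ in the case $D\ge w$, and $\vartheta=w^{d+1}(w+\eps)$ in the case $W_1\ge w$. Then $\vartheta\lesssim w^2$ and $\vartheta\le(w+\eps)^{d+2}$, and we may assume $n\vartheta\ge1$. Choose a $1$-Lipschitz $g$, linear in the first case, with $\int g\,d(P_X-P_Y)\ge w$. By Hoeffding's inequality, $\int g\,d(P_X^n-P_Y^n)\ge w/2$ except with probability $e^{-cnw^2}$.

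Let $h_*$ be given by Proposition \ref{prop:det} for $(w/2,\eps)$. By the multiplicative Chernoff bound, $Q^{2n}$ fails to be $h_*$-regular with probability at most
\[
2h_*^{-d}e^{-2nh_*^{d+1}/3}\le2h_*^{-d}e^{-cn\vartheta/h_*}\le Ce^{-cn\vartheta/2}.
\]
Applying Proposition \ref{prop:det} to the empirical measures, with $U=Q^{2n}$, gives
\begin{equation}\label{eq:signal}
\Prob\big((\sRE_n)^2<c\vartheta\big)\le Ce^{-cn\vartheta}.
\end{equation}
By Lemma \ref{lem:perm}(a), the squared critical value is at most $4\sqrt d\,(1+2\log(1/\alpha))/n$. This proves (a).

For the corollary, a double window without a change has a uniformly random split given its pooled sample and reference points. Lemma \ref{lem:perm}(a) gives $\Prob(z_t>\eta)\le\alpha/(2T)$ for such $t$. At a change point, \eqref{eq:signal} gives $\Prob(z_{\tau_j}\le\eta)\le\alpha/(2T)$. A union bound concludes.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:window}(b)}]
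Suppose the claim fails. Then there is a sequence of triples $(n,w,\eps)$ with $nw^2(w+\eps)^d\to0$ along which every pair with $D=w$ is rejected with probability above $\alpha+\beta$.

If $nw^2\to0$ along a subsequence, use \eqref{eq:twoballs}. Both $\KL(P_X\|P)$ and $\KL(P_Y\|P)$ are at most $w^2$. The data are then within total variation $o(1)$ of a null sample, so the power is at most $\alpha+o(1)$, a contradiction.

We may therefore assume $n\to\infty$ and $w+\eps\to0$, with $\eps$ either always zero or always positive. Use the pair of Section \ref{sec:example} with $\delta=n^{-4}$ and
\[
h=L(w+\eps)+n^{-1/(d+2)}\to0 .
\]
Then $nw^2h^d\lesssim nw^2(w+\eps)^d+(nw^{d+2})^{2/(d+2)}\to0$.

Let $r_1,\dots,r_{2n}$ be the pooled sample ranks and $\ell_i=\pm1$ their window labels. Condition on the unordered pooled sample, the reference points, and the number $N_j^+$ of labels $+1$ in each state $j$. Both windows have conditional law $M_j$ in state $j$, so the labels are uniformly distributed subject to these counts. Independently draw the counts $N_j^0$ of a uniformly random balanced labeling. Order each state at random, and realize $\ell$ and $\ell^0$ by giving label $+1$ to its first $N_j^+$ and first $N_j^0$ points, respectively. Then $S^0=\norm{n^{-1}\sum_i\ell_i^0\delta_{r_i}}_E$ has the permutation law given the pooled sample and reference points.

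Binomial and hypergeometric variances give
\[
m_j\triangleq N_j^+-N_j^0=n\kappa c_j+O_{\Prob}(\sqrt{nh})
\]
for $j\le d$. This extends to $j=d+1$, because $\sum_jm_j=\sum_jc_j=0$. Within state $j$ the two labelings differ on a uniformly random subset of size $|m_j|$. Hence $n^{-1}\sum_i(\ell_i-\ell_i^0)\delta_{r_i}$ has conditional mean $2n^{-1}\sum_jm_j\hat\nu_j$. Its conditional variance in $H^{-s}$ is at most $Cn^{-2}\sum_j|m_j|=O_{\Prob}(h/n)$. Probability measures have bounded $H^{-s}$ norm, so Proposition \ref{prop:example} gives
\[
|\sRE_n-S^0|=O_{\Prob}\Big(wh^{d/2}+\frac{w\log n}{\sqrt{nh}}+\sqrt{\frac hn}\Big)=o_{\Prob}(n^{-1/2}).
\]
Here the second term is dominated by the first, since $nh^{d+1}\ge n^{1/(d+2)}$.

By Proposition \ref{prop:example}(b) and the form of $\nu_{d+1}$ in Section \ref{sec:popexample}, the empirical law of the $r_i$ converges in probability to $Q$ if $\eps=0$, and to $\delta_{1/2}\otimes\nu$ if $\eps>0$. By Lemma \ref{lem:perm}(b), the conditional distribution function of $\sqrt nS^0$ converges uniformly, in probability, to a continuous one. With $\hat q$ the critical value, it follows that
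\[
\Prob(\sRE_n>\hat q)\le\Prob(S^0>\hat q)+o(1)\le\alpha+o(1).
\]
This is again a contradiction.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}\label{sec:exampleproof}

\subsection{Population Ranks}\label{sec:popexample}
\begin{proof}[\textbf{Proof of (a)}]
The measure $P$ is a product. If $\eps=0$, its rank map applies the marginal distribution functions. So $\nu_j$ is uniform on the slab $[jh,jh+p_j]\times[0,1]^{d-1}$, and $t_j=(j+\frac12)h$ for $j\le d$.

If $\eps>0$, then $\nu_j=\delta_{t_j}\otimes\nu$. Here, for some constants $b_j$,
\begin{equation}\label{eq:softmax}
q_j(t)=\frac{e^{x_jt/\eps+b_j}}{\sum_ie^{x_it/\eps+b_i}},\qquad\int_0^1q_j=p_j,\qquad t_j=\frac1{p_j}\int_0^1t\,q_j(t)\,dt .
\end{equation}
For $j\le d$ put $F_j=q_0+\dots+q_j$. The derivative of $\log(F_j/(1-F_j))$ is at most $-\gamma/\eps$. So there is $y_j\in[0,1]$ with $|F_j(t)-1_{t<y_j}|\le e^{-\gamma|t-y_j|/\eps}$ on $[0,1]$. Since $\int F_j=(j+1)h$ and $\eps\le h$, we get
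\[
y_j=(j+1)h+O(\eps),\qquad\int_0^1tF_j(t)\,dt=\tfrac12(j+1)^2h^2+O(\eps h).
\]
Taking differences gives $t_j/h=j+\frac12+O(1/L)$. Also $t_{d+1}=\frac12+O(h)$, because $\sum_jp_jt_j=\frac12$.

The $c_j$ are the weights of the divided difference of order $d$ at the nodes $t_j/h$. They annihilate polynomials of degree less than $d$. At the nodes $j+\frac12$ they satisfy $\sum_jc_jx_j=\frac12d^{-d}$. By continuity, for $L$ large we have $|c_j|\lesssim1$, $\kappa\asymp w$ and $|\kappa c_j|\le h/2$. The $M_j$ are translates of each other along $e_1$, so $D=2\kappa\sum_jc_jx_j=w$.

By Taylor's theorem, $|\sum_jc_je^{-i\xi t_j}|\lesssim\min\{1,|h\xi|^d\}$. Lemma \ref{lem:sobolev} now gives, in both cases,
\[
\Big\|\sum_jc_j\nu_j\Big\|_E^2\lesssim\int_{\mathbb R}\min\{1,|h\xi|^{2d}\}\,|\xi|^{-d-1}d\xi\lesssim h^d.\qedhere
\]
\end{proof}

\subsection{Sample Ranks}\label{sec:sampleexample}
\begin{proof}[\textbf{Proof of (b)}]
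Let $\hat p_j$ be the pooled empirical frequency of state $j$. Then $\hat p_j=p_j+O_{\Prob}(\sqrt{h/n})$ for all $j$.

\emph{The case $\eps=0$.} Suppose $X$ is in a later state than $X'$. Monotonicity, $(X-X')\cdot(\hat\R(X)-\hat\R(X'))\ge0$, implies $\hat\R_1(X)\ge\hat\R_1(X')-2d\delta/\gamma$. With probability $1-O(1/n)$, the first coordinates of the reference points are $n^{-3}$-separated. For large $n$, the states are then assigned consecutive blocks of the reference points sorted by first coordinate. The block of state $j$ differs in $O_{\Prob}(\sqrt{nh})$ points from the set of reference points in the $j$th slab. The latter is an i.i.d.\ sample from $\nu_j$, of size $\gtrsim nh$ with probability tending to one. Hence $\norm{\hat\nu_j-\nu_j}_E=O_{\Prob}((nh)^{-1/2})$.

\emph{The case $\eps>0$: setup.} Write observations as $(x_j,\eps v)$ with $v\sim\mu=\Unif([-a,a]^{d-1})$. Let $\hat\mu_j$ be the empirical law of $v$ in state $j$. Write reference points as $y=(t,u)\in[0,1]\times[0,1]^{d-1}$. Let $f,g$ be the potentials at regularization $1$ between $\mu$ and $\Unif([0,1]^{d-1})$, with $f(0)=0$:
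\[
f(v)=\log\int e^{v\cdot u-g(u)}du,\qquad g(u)=\log\int e^{v\cdot u-f(v)}d\mu(v).
\]
Then $\R(x_j,\eps v)=(t_j,\nabla f(v))$. Put $\zeta=\sqrt{\log n/(nh)}\to0$. Until $a$ is chosen, constants are uniform in $a\le1$.

With probability tending to one, $|\hat p_j-p_j|\le h\zeta$ for all $j$, and
\begin{align}
\Big|\int e^{v\cdot u-f(v)}d(\hat\mu_j-\mu)(v)\Big|&\le C\zeta,\label{eq:e1}\\
\Big|\int1_I(t)\varphi(y)\,d(Q^{2n}-Q)(y)\Big|&\le C\Big(\sqrt{\frac{|I|\log n}n}+\frac{\log n}n\Big).\label{eq:e2}
\end{align}
These hold simultaneously for all $u$, all intervals $I\subset[0,1]$, and all $\varphi$ of the form $1$, $e^{v\cdot u-g(u)}$ or $y_ie^{v\cdot u-g(u)}$. To see this, apply Bernstein's inequality and a union bound over $1/n$-nets for $u$, $v$ and the endpoints of $I$. The case $\varphi=1$ controls the rounding of endpoints. We work on this event.

Let $\hat\phi,\hat\psi$ be the sample potentials, and define
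\[
f_j(v)=\frac{\hat\phi(x_j,\eps v)}\eps,\qquad g_j(u)=\log\int e^{v\cdot u-f_j(v)}d\hat\mu_j(v),\qquad
\hat q_j(t,u)=\frac{\hat p_je^{x_jt/\eps+g_j(u)}}{\sum_i\hat p_ie^{x_it/\eps+g_i(u)}} .
\]
The last denominator is $e^{\hat\psi(y)/\eps}$. So $\hat q_j(y)$ is the conditional probability of state $j$ given $y$ under the sample plan, and $\int\hat q_j\,dQ^{2n}=\hat p_j$. Let $\lambda_j$ be the probability measure proportional to $e^{-g_j}\hat q_j\,Q^{2n}$. Then
\begin{equation}\label{eq:tilt}
f_j(v)-f_j(0)=\log\int e^{v\cdot u}d\lambda_j,\qquad\hat\R(x_j,\eps v)=\frac{\int y\,e^{v\cdot u}d\lambda_j}{\int e^{v\cdot u}d\lambda_j}.
\end{equation}

\emph{Step 1: the transverse potentials.} Let $\Phi=\max_j\osc(f_j-f)$ on $[-a,a]^{d-1}$ and $\Theta=\max_j\osc(g_j-g)$ on $[0,1]^{d-1}$. Both are at most $C$, as all these functions are $\sqrt d$-Lipschitz. Put $\bar q_j(t)=\hat q_j(t,0)$ and $\bar p_j=\int_0^1\bar q_j$. Then $e^{-2\Theta}\le\hat q_j/\bar q_j\le e^{2\Theta}$.

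The function $\bar q_j\le1$ is log-concave, so its superlevel sets are intervals. Integrating \eqref{eq:e2} over the levels and using Jensen's inequality gives
\[
\Big|\int\bar q_j\varphi\,d(Q^{2n}-Q)\Big|\le C\Big(\sqrt{\frac{\bar p_j\log n}n}+\frac{\log n}n\Big).
\]
Since $\hat p_j\ge h/2\gg\log n/n$, the case $\varphi=1$ forces $\bar p_j\gtrsim h$. The right side is therefore at most $C\zeta\bar p_j$, and
\begin{equation}\label{eq:mass}
\bar p_j=\hat p_j\big(1+O(\Theta+\zeta)\big).
\end{equation}
Let $\lambda_j'$ and $\bar\lambda_j$ be the probability measures proportional to $e^{-g}\bar q_j\,Q^{2n}$ and $e^{-g}\bar q_j\,Q$. The preceding bounds show that
\begin{equation}\label{eq:lambda}
\norm{\lambda_j-\lambda_j'}_{\rm TV}\le C\Theta,\qquad\Big\|\int(1,y)\,e^{v\cdot u}\,d(\lambda_j'-\bar\lambda_j)\Big\|\le C\zeta .
\end{equation}
Now $\int e^{v\cdot u}d\bar\lambda_j=e^{f(v)}$ and $|e^{v\cdot u}-1|\le Ca$. So \eqref{eq:tilt} and \eqref{eq:lambda} give $\Phi\le C(a\Theta+\zeta)$.

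Likewise, $g_j(u)-g_j(0)$ is the logarithm of the mean of $e^{v\cdot u}$ under the law proportional to $e^{-f_j}\hat\mu_j$. Replacing $f_j$ by $f$ changes it by at most $Ca\Phi$. Replacing $\hat\mu_j$ by $\mu$ then changes it by at most $C\zeta$, by \eqref{eq:e1}. Thus $\Theta\le C(a\Phi+\zeta)$. Fix $a$ so that $Ca\le1/2$. Then $\Theta\lesssim\zeta$, and \eqref{eq:tilt} and \eqref{eq:lambda} give, uniformly in $v$,
\[
\hat\R(x_j,\eps v)=(\bar t_j,\nabla f(v))+O(\zeta),\qquad\bar t_j=\frac1{\bar p_j}\int_0^1t\,\bar q_j(t)\,dt .
\]

\emph{Step 2: the first coordinate.} By \eqref{eq:mass}, $|\bar p_j-p_j|\lesssim h\zeta$ for $j\le d$. The same holds for $j=d+1$, since both vectors sum to one. The $\bar q_j$ have the form \eqref{eq:softmax} with other constants $\bar b_j$. Order the indices by decreasing $\bar b_j-b_j$. For each initial segment $A$ of this order, $\sum_{j\in A}(\bar q_j-q_j)\ge0$ pointwise, so its $L^1$ norm is $\sum_{j\in A}(\bar p_j-p_j)\lesssim h\zeta$. Each $\bar q_j-q_j$ is a difference of two such sums. Hence $|\bar t_j-t_j|\lesssim\zeta$, and every sample rank is within $C\zeta$ of its population rank.

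\emph{Step 3: the energy norm.} Given the counts, the population ranks $r_1,\dots,r_m$ in state $j$ are i.i.d.\ from $\nu_j$, and $m\gtrsim nh$. The Euclidean norm is $1$-Lipschitz and has Hessian at most $1/\norm x$ at $x$. Bounding its mixed second differences in \eqref{eq:fourier} gives
\[
\Big\|\hat\nu_j-\frac1m\sum_i\delta_{r_i}\Big\|_E^2\lesssim\frac1{m^2}\sum_{i,k}\min\Big\{\zeta,\frac{\zeta^2}{\norm{r_i-r_k}}\Big\}.
\]
Since $\nu$ has a bounded density in dimension $d-1\ge1$, the right side has conditional expectation $O(\zeta/m+\zeta^2\log(1/\zeta))=O(\zeta^2\log n)$. Finally, $\E\norm{m^{-1}\sum_i\delta_{r_i}-\nu_j}_E^2\lesssim1/m$. Together these prove (b).
\end{proof}

\section{Additional Technical Results}

\begin{lemma}\label{lem:sobolev}
(a) If $\sigma$ has mass zero and is supported in $B(0,A)$, then $\norm\sigma_E\asymp\norm\sigma_{H^{-s}}$, with constants depending on $d$ and $A$.

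(b) For a signed measure $\sigma_1$ on $\mathbb R$ and a density $\nu\in L^2(\mathbb R^{d-1})$, we have $\norm{\sigma_1\otimes\nu}_{H^{-s}(\mathbb R^d)}\lesssim\norm{\sigma_1}_{H^{-s}(\mathbb R)}\norm\nu_{L^2}$.
\end{lemma}
\begin{proof}
(a) By \eqref{eq:fourier}, only the upper bound on the contribution of $\norm\xi\le1$ needs proof. Testing $\sigma$ against $\chi(u/A)(e^{-i\xi\cdot u}-1)$ gives $|\hat\sigma(\xi)|\lesssim\norm\xi\norm\sigma_{H^{-s}}$ there, and $\norm\xi^{1-d}$ is integrable near $0$.

(b) Use $(1+\norm\xi^2)^{-s}\le(1+\xi_1^2)^{-s}$ and Plancherel's theorem.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $\Psi$ be convex and $3$-Lipschitz on $\mathbb R^d$, and let $h>0$.
\begin{enumerate}
\item[(a)] If $p\in\partial\Psi(u)$ and the convex hull of $v_1,\dots,v_m$ contains $B(0,2h)$, then
\[
h\,\omega_\Psi(u,h)\le2\sum_k\big[\Psi(u+v_k)-\Psi(u)-p\cdot v_k\big].
\]
\item[(b)] For every $A>0$, $\int_{B(0,A)}\omega_\Psi(u,h)\,du\lesssim A^{d-1}h$.
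\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $\Gamma(v)=\Psi(u+v)-\Psi(u)-p\cdot v$ is convex and nonnegative, so it is at most $\sum_k\Gamma(v_k)$ on $B(0,2h)$. A subgradient $q\ne0$ of $\Gamma$ at $v\in B(0,h)$ satisfies $h\norm q\le\Gamma(v+hq/\norm q)$.

(b) Apply (a) to the vectors $\pm le_i$ with $l=2\sqrt d\,h$. The second difference $\Psi(u+le_i)+\Psi(u-le_i)-2\Psi(u)$ has integral at most $6l^2$ along each line parallel to $e_i$.
\end{proof}

\begin{lemma}\label{lem:perm}
Let $r_1,\dots,r_{2n}\in[0,1]^d$, let $\ell^0$ be a uniformly random balanced labeling by $\pm1$, and put $S^0=\norm{n^{-1}\sum_i\ell_i^0\delta_{r_i}}_E$.
\begin{enumerate}
\item[(a)] For $t>0$, $\Prob\big((S^0)^2>4\sqrt d\,(1+2t)/n\big)\le e^{-t}$.
\item[(b)] Suppose that $n\to\infty$ and the empirical law of the $r_i$ converges weakly to a law $\nu_\infty$ that is not a point mass. Then $\sqrt nS^0$ converges in distribution to an atomless law.
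\end{enumerate}
\end{lemma}
\begin{proof}
(a) Generate $\ell^0$ by a uniformly random pairing, followed by an independent sign for each pair. Given the pairing, $nS^0$ is the norm of a Rademacher sum of $n$ vectors in a Hilbert space, each of squared norm at most $2\sqrt d$. Thus $\E(S^0)^2\le2\sqrt d/n$. The bounded differences inequality gives $\Prob(S^0>\E S^0+x)\le e^{-nx^2/(4\sqrt d)}$, which implies the claim.

(b) The map $\iota(r)=\delta_r-\delta_0$ is continuous from the cube into that Hilbert space. For each $b>0$ there is therefore a finite-rank orthogonal projection $\Pi$ with $\sup_r\norm{\iota(r)-\Pi\iota(r)}_E\le b$. By the pairing argument, applying $\Pi$ changes $n^{-1/2}\sum_i\ell_i^0\iota(r_i)$ by at most $2b$ in $L^2$. The projected sum is asymptotically Gaussian, by the central limit theorem for sampling half of a bounded finite population \cite{Haj}. Letting $b\to0$, we find that $\sqrt nS^0$ converges in law to the norm of a centered Gaussian vector with covariance $2\,\mathrm{Cov}_{\nu_\infty}(\iota)\ne0$. Its square is a nontrivial weighted sum of independent $\chi^2_1$ variables, and so has no atoms.
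\end{proof}

\end{document}
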